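# A direct proof of the coderivative estimates for the gap function of a Minty vector variational inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xue and Zhang estimated the coderivatives of the gap function of a Minty vector variational inequality in Banach spaces. They assume a compact constraint set, a continuous operator, and a dual vector that is uniformly negative on the ordering cone. For the normal coderivative, the cone is also required to have a compact base. We derive their upper estimates from one elementary lemma, without profile maps, order semicontinuity or coderivative calculus. Their inner semicompactness hypothesis is not needed. Under their additional Lipschitzian, stationarity and regularity conditions, we also prove their lower estimates and exact formulas.

**Keywords:** Minty vector variational inequality; gap function; coderivative; efficient point

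## 1 Introduction

Vector variational inequalities go back to Giannessi [1]. Given a set $K\subset X$, a map $F:K\to L(X,Y)$ and an ordering cone $S\subset Y$, the Minty vector variational inequality (MVVI) asks for $x\in K$ such that
$$F(z)(z-x)\notin -S\setminus\{0\}\qquad\text{for all } z\in K.$$

Set-valued gap functions, introduced for vector variational inequalities by Chen, Goh and Yang [2], turn such problems into optimization problems. For (MVVI), the gap function $N$ assigns to $x\in K$ the efficient points of $G(x)=\{F(z)(x-z)\mid z\in K\}$. The solutions are exactly the points with $0\in N(x)$.

The sensitivity of such a map can be described by Mordukhovich's coderivatives [3]. These were applied to parametric vector optimization by Huy, Mordukhovich and Yao [4], by Xue, Li, Liao and Yao [5] and, in finite dimensions, by Xue [6]. Li and Xue [7] used them for the gap function of a vector variational inequality.

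The results for (MVVI) are due to Xue and Zhang [8]. Their main theorem [8, Theorem 4.1] gives upper estimates for the regular, mixed and normal coderivatives of $N$ when $K$ is compact, $F$ is continuous and the dual vector is uniformly negative on $S$. The normal case carries a compact base assumption. They first estimate the coderivatives of $G$. They then use the domination property to identify the profile maps $-G+S$ and $-N+S$, and transfer the estimates through these maps to $N$. The transfer rests on four propositions from earlier papers: one on order semicontinuity, and one comparison result for each of the three coderivatives.

We prove the theorem by working on the graph of $N$ alone. If $y=F(z)(x-z)$ is efficient, we keep $z$ fixed, move $x$, and choose an efficient point above the resulting value. Testing an $\varepsilon$-normal at this point gives a single estimate with an explicit constant. The regular case is $\varepsilon=0$, and the mixed and normal cases follow from one passage to the limit. Apart from elementary compactness, the only outside fact used is the uniform boundedness principle.

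The ingredients have precedents. Freezing $z$ is the classical envelope argument, which is applied to $G$ in [8, Theorem 3.1]. Dual vectors of uniform sign on the cone are used to control the cone directions in the comparison results of [4, 5, 7]. Minimizing a strictly monotone functional on a compact section is a standard way to find an efficient point (see [9]). The simplification comes from combining these steps before taking any limit, so that nothing has to be transferred.

Section 2 fixes the definitions, and Section 3 proves the estimate for $\varepsilon$-coderivatives. Section 4 deduces the main theorem and then the companion results [8, Theorem 4.2 and Corollary 4.1]. It also contains two examples, not used in the proofs, which settle how certain phrases in these statements must be read.

All spaces are real Banach spaces, and products carry the sum norm. The space $L(X,Y)$ of bounded linear operators carries the operator norm, and $A^*$ is the adjoint of $A$. We write $\xrightarrow{w^*}$ for weak\* convergence.

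## 2 Basic definitions and preliminaries

Throughout, $K\subset X$ is nonempty and compact, $F:K\to L(X,Y)$ is continuous, and $S\subset Y$ is a closed convex pointed cone. For $x\in K$, put
$$G(x)=\{F(z)(x-z)\mid z\in K\},\qquad N(x)=\operatorname{Max}_S G(x)=\big\{y\mid G(x)\cap(y+S)=\{y\}\big\},$$
and let $N(x)=\emptyset$ for $x\notin K$. Each $G(x)$ is compact, being a continuous image of $K$. For $(x,y)\in\operatorname{gph}N$, the set
$$M(x,y)=\{z\in K\mid F(z)(x-z)=y\}$$
is nonempty. For $y^*\in Y^*$, put
$$\nu(y^*)=\sup\{\langle y^*,s\rangle\mid s\in S,\ \|s\|=1\},$$
with $\sup\emptyset=-\infty$. The cone $S$ has a *compact base* if $S=\{tb\mid t\ge0,\ b\in B\}$ for a compact convex set $B$ with $0\notin B$.

**Definition 2.1** ([3]). For $x\in\Omega\subset X$ and $\varepsilon\ge0$, the set of *$\varepsilon$-normals* is
$$\widehat{\mathcal N}_\varepsilon(x,\Omega)=\Big\{x^*\in X^*\ \Big|\ \limsup_{u\to x,\ u\in\Omega\setminus\{x\}}\frac{\langle x^*,u-x\rangle}{\|u-x\|}\le\varepsilon\Big\}.$$
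It equals $X^*$ if $x$ is isolated in $\Omega$. We write $\widehat{\mathcal N}=\widehat{\mathcal N}_0$. The *normal cone* $\mathcal N(x,\Omega)$ consists of the weak\* limits of sequences $x_k^*\in\widehat{\mathcal N}_{\varepsilon_k}(x_k,\Omega)$ with $x_k\to x$ in $\Omega$ and $\varepsilon_k\to0$. The set $\Omega$ is *regular* at $x$ if $\mathcal N(x,\Omega)=\widehat{\mathcal N}(x,\Omega)$.

**Definition 2.2** ([3]). Let $\Phi:X\rightrightarrows Y$ and $(x,y)\in\operatorname{gph}\Phi$.

(i) The *$\varepsilon$-coderivative* is
$$\widehat D^*_\varepsilon\Phi(x,y)(y^*)=\{x^*\mid (x^*,-y^*)\in\widehat{\mathcal N}_\varepsilon((x,y),\operatorname{gph}\Phi)\},$$
and $\widehat D^*=\widehat D_0^*$ is the *regular coderivative*.

(ii) The *normal coderivative* $D_N^*\Phi(x,y)(y^*)$ consists of all $x^*$ for which there are sequences with
$$\varepsilon_k\to0,\quad (x_k,y_k)\to(x,y)\text{ in }\operatorname{gph}\Phi,\quad (x_k^*,y_k^*)\xrightarrow{w^*}(x^*,y^*),\quad x_k^*\in\widehat D^*_{\varepsilon_k}\Phi(x_k,y_k)(y_k^*).\tag{1}$$

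(iii) The *mixed coderivative* $D_M^*\Phi(x,y)(y^*)$ is defined by also requiring $\|y_k^*-y^*\|\to0$ in (1).

Thus $\widehat D^*\Phi\subset D_M^*\Phi\subset D_N^*\Phi$. We omit $y$ from the notation when $\Phi$ is single-valued.

**Definition 2.3.** Let $(\hat x,\hat y)\in\operatorname{gph}N$ and $\hat z\in M(\hat x,\hat y)$.

(i) $M$ is *inner semicontinuous* at $(\hat x,\hat y,\hat z)$ if, whenever $(x_k,y_k)\to(\hat x,\hat y)$ in $\operatorname{gph}N$, there are $z_k\in M(x_k,y_k)$ with $z_k\to\hat z$.

(ii) $M$ admits a *local upper Lipschitzian selection* at $(\hat x,\hat y,\hat z)$ if there is $L>0$ such that, for every $(x,y)\in\operatorname{gph}N$ near $(\hat x,\hat y)$, some $z\in M(x,y)$ satisfies $\|z-\hat z\|\le L(\|x-\hat x\|+\|y-\hat y\|)$.

(iii) $F$ is *locally upper Lipschitzian* at $\hat z$ if there is $L>0$ with $\|F(z)-F(\hat z)\|\le L\|z-\hat z\|$ for all $z\in K$ near $\hat z$.

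Clearly (ii) implies (i). We impose these two conditions only along $\operatorname{gph}N$, so they follow from the corresponding hypotheses in [8].

## 3 The $\varepsilon$-coderivatives of the gap function

**Lemma 3.1.** *Let $(x,y)\in\operatorname{gph}N$, $z\in M(x,y)$, $\varepsilon\ge0$ and $\nu(y^*)<-\varepsilon$. Then*
$$\widehat D^*_\varepsilon N(x,y)(y^*)\subset F(z)^*y^*+\widehat{\mathcal N}_{\varepsilon(1+\|F(z)\|)}(x,K).$$

*Proof.* Put $A=F(z)$. We may assume that $x$ is not isolated in $K$. Take any sequence $h_k\to0$ with $h_k\ne0$ and $x+h_k\in K$. The compact set
$$G(x+h_k)\cap(y+Ah_k+S)$$
contains $y+Ah_k=F(z)(x+h_k-z)$. Let
$$y_k=y+Ah_k+s_k,\qquad s_k\in S,$$
minimize $y^*$ on this set. Then $y_k\in N(x+h_k)$, because a point $y_k+s\in G(x+h_k)$ with $s\in S\setminus\{0\}$ would lie in the same set and give $y^*$ a smaller value.

All $y_k$ lie in the compact set $\{F(w)(u-w)\mid u,w\in K\}$. Every cluster point of $(y_k)$ lies in $G(x)$, since $K$ is compact and $F$ is continuous, and in $y+S$, since $S$ is closed. As $G(x)\cap(y+S)=\{y\}$, we get $y_k\to y$.

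Now let $x^*\in\widehat D^*_\varepsilon N(x,y)(y^*)$ and $\varepsilon<\delta<-\nu(y^*)$. Testing at $(x+h_k,y_k)\in\operatorname{gph}N$ gives, for large $k$,
$$\langle x^*,h_k\rangle-\langle y^*,Ah_k+s_k\rangle\le\delta\big(\|h_k\|+\|Ah_k\|+\|s_k\|\big).$$
Since $-\langle y^*,s_k\rangle\ge\delta\|s_k\|$, the terms in $s_k$ can be dropped:
$$\langle x^*-A^*y^*,h_k\rangle\le\delta(1+\|A\|)\|h_k\|.$$
Divide by $\|h_k\|$, take the upper limit, and let $\delta\downarrow\varepsilon$. ∎

## 4 Coderivatives of the gap function

The main theorem follows from the lemma by passing to the limit.

**Theorem 4.1.** *Let $\hat x\in K$, $\hat y\in N(\hat x)$ and $\nu(y^*)<0$.*

(i) *The regular coderivative satisfies*
$$\widehat D^*N(\hat x,\hat y)(y^*)\subset\bigcap_{z\in M(\hat x,\hat y)}\big(F(z)^*y^*+\widehat{\mathcal N}(\hat x,K)\big).$$

(ii) *The mixed coderivative satisfies*
$$D_M^*N(\hat x,\hat y)(y^*)\subset\bigcup_{z\in M(\hat x,\hat y)}\big(F(z)^*y^*+\mathcal N(\hat x,K)\big).$$

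(iii) *If $\hat z\in M(\hat x,\hat y)$ and $M$ is inner semicontinuous at $(\hat x,\hat y,\hat z)$, then*
$$D_M^*N(\hat x,\hat y)(y^*)\subset F(\hat z)^*y^*+\mathcal N(\hat x,K).$$

*If $S$ has a compact base, then (ii) and (iii) also hold with $D_N^*$ in place of $D_M^*$.*

*Proof.* Part (i) is Lemma 3.1 with $\varepsilon=0$.

For the other assertions, let $x^*$ belong to the coderivative in question, and take sequences as in (1) for $N$ at $(\hat x,\hat y)$. By the uniform boundedness principle, $(y_k^*)$ is bounded.

Moreover, $y_k^*\to y^*$ uniformly on $\{s\in S\mid\|s\|=1\}$. In the mixed case this follows from norm convergence. In the normal case this set is compact, being the image of the base under $b\mapsto b/\|b\|$, and a bounded, pointwise convergent sequence of functionals converges uniformly on compact sets. Hence $\nu(y_k^*)<-\varepsilon_k$ for large $k$.

Choose $z_k\in M(x_k,y_k)$, with $z_k\to\hat z$ in case (iii). After passing to a subsequence, $z_k\to z\in K$, and $z\in M(\hat x,\hat y)$ by continuity. For large $k$, Lemma 3.1 gives
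$$x_k^*-F(z_k)^*y_k^*\in\widehat{\mathcal N}_{\varepsilon_k(1+\|F(z_k)\|)}(x_k,K).$$
Since $\|F(z_k)-F(z)\|\to0$ and $(y_k^*)$ is bounded, the left side converges weak\* to $x^*-F(z)^*y^*$. Also $\varepsilon_k(1+\|F(z_k)\|)\to0$. Therefore $x^*-F(z)^*y^*\in\mathcal N(\hat x,K)$, with $z=\hat z$ in case (iii). ∎

**Remark 4.1.** This is [8, Theorem 4.1], with two differences in wording. First, part (ii) there assumes that $M$ is inner semicompact, which is automatic for compact $K$. Second, the compact base hypothesis is printed there with the letter $K$. It must refer to the ordering cone, since the compact set $K$ is a cone only if $K=\{0\}$. The next example shows that the hypothesis on $S$ cannot be omitted.

**Example 4.1.** Let $X=\mathbb R^2\times\ell^2$, $Y=\mathbb R\times\ell^2$ and $S=\{(r,u)\mid r\ge\|u\|\}$. Let $(e_k)$ be the standard basis of $\ell^2$, and consider the compact set
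$$U=\{0\}\cup\{(1/k+t)e_k\mid k\ge1,\ 0\le t\le1/k\}.$$
The parameter $t=t(u)$, with $t(0)=0$, is continuous on $U$. Put
$$K=\{(1,h,0)\mid |h|\le1\}\cup\{(0,0,u)\mid u\in U\}.$$
Let $F=0$ on the first part, and $F(0,0,u)(\alpha,\beta,w)=(\alpha(t-t^2)+\beta t,\ \alpha u)$ on the second. Then
$$G(1,h,0)=\{(t(1+h-t),u)\mid u\in U\}.$$

Let $\hat x=(1,0,0)$, $\hat y=0$ and $y_k=(0,e_k/k)$. For $v=0$ or $v=e_k/k$, every $u\in U$ satisfies $\|u-v\|\ge t$, so $t-t^2\ge\|u-v\|$ forces $t=0$ and $u=v$. Thus $\hat y,y_k\in N(\hat x)$.

A point $(x,y)\in\operatorname{gph}N$ near $(\hat x,y_k)$ has $x=(1,h,0)$ and $y=(t(1+h-t),(1/k+t)e_k)$, with $|h|\le1/k$ and $t\ge0$. It satisfies $h\le2t$. Otherwise, replacing $t$ by $h/2$ would raise the first coordinate by at least $h/2-t$ and move the second by exactly $h/2-t$, contradicting efficiency. For $x^*=(0,1,0)$ and $y_k^*=(-1,4e_k)$, it follows that
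$$\langle x^*,x-\hat x\rangle-\langle y_k^*,y-y_k\rangle=h-t(3-h+t)\le0.$$
Hence $x^*\in D_N^*N(\hat x,\hat y)(y^*)$ for $y^*=(-1,0)$, and $\nu(y^*)=-1/2$. But $F$ vanishes on $M(\hat x,\hat y)$, and every element of $\mathcal N(\hat x,K)$ annihilates $(0,1,0)$. So the inclusion in (ii) fails for $D_N^*$.

We turn to the lower estimate. Given $\hat z\in M(\hat x,\hat y)$ and $y^*\in Y^*$, define $\ell\in L(X,Y)^*$ by $\ell(T)=\langle y^*,T(\hat x-\hat z)\rangle$. This functional is written $y^*(\hat x-\hat z)^*$ in [8]. The stationarity condition is
$$F(\hat z)^*y^*\in\widehat D^*F(\hat z)(\ell).\tag{2}$$
The next proof is the computation of [8, Theorem 3.2], carried out directly on $\operatorname{gph}N$. It then needs no sign condition on $y^*$.

**Theorem 4.2.** *Let $\hat y\in N(\hat x)$ and $\hat z\in M(\hat x,\hat y)$. Suppose that $F$ is locally upper Lipschitzian at $\hat z$, that $M$ admits a local upper Lipschitzian selection at $(\hat x,\hat y,\hat z)$, and that $y^*$ satisfies (2). Then*
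$$F(\hat z)^*y^*+\widehat{\mathcal N}(\hat x,K)\subset\widehat D^*N(\hat x,\hat y)(y^*).$$
*If also $K$ is regular at $\hat x$, then*
$$F(\hat z)^*y^*+\mathcal N(\hat x,K)\subset D_M^*N(\hat x,\hat y)(y^*)\subset D_N^*N(\hat x,\hat y)(y^*).$$

*Proof.* Put $A=F(\hat z)$. For $(x,y)\in\operatorname{gph}N$ with $r=\|x-\hat x\|+\|y-\hat y\|$ small, choose $z\in M(x,y)$ with $\|z-\hat z\|=O(r)$. Then $\|F(z)-A\|=O(r)$, and
$$\begin{aligned}A(x-\hat x)-(y-\hat y)&=A(z-\hat z)-(F(z)-A)(x-z)\\&=A(z-\hat z)-(F(z)-A)(\hat x-\hat z)+O(r^2).\end{aligned}$$
For $x^*\in\widehat{\mathcal N}(\hat x,K)$ we therefore have
$$\langle x^*+A^*y^*,x-\hat x\rangle-\langle y^*,y-\hat y\rangle=\langle x^*,x-\hat x\rangle+\big[\langle A^*y^*,z-\hat z\rangle-\ell(F(z)-A)\big]+O(r^2).$$
The first term on the right is at most $o(r)$ by the choice of $x^*$, and so is the bracket, by (2). This proves the first assertion. The second follows from $\widehat D^*N\subset D_M^*N\subset D_N^*N$. ∎

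**Corollary 4.1.** *Let $\hat y\in N(\hat x)$ and $\hat z\in M(\hat x,\hat y)$. Suppose that $F$ is Fréchet differentiable at $\hat z$ and that $M$ admits a local upper Lipschitzian selection at $(\hat x,\hat y,\hat z)$. Let $y^*$ satisfy $\nu(y^*)<0$ and $F(\hat z)^*y^*=\nabla F(\hat z)^*\ell$. Then*
$$\widehat D^*N(\hat x,\hat y)(y^*)=F(\hat z)^*y^*+\widehat{\mathcal N}(\hat x,K).$$
*If $K$ is regular at $\hat x$, then*
$$D_M^*N(\hat x,\hat y)(y^*)=\widehat D^*N(\hat x,\hat y)(y^*)=F(\hat z)^*y^*+\mathcal N(\hat x,K).$$
*If, in addition, $S$ has a compact base, then $D_N^*N(\hat x,\hat y)(y^*)$ equals the same set.*

*Proof.* The expansion $F(z)-F(\hat z)=\nabla F(\hat z)(z-\hat z)+o(\|z-\hat z\|)$ shows that $F$ is locally upper Lipschitzian at $\hat z$ and that (2) holds. The selection makes $M$ inner semicontinuous at $(\hat x,\hat y,\hat z)$. So Theorem 4.2 and parts (i) and (iii) of Theorem 4.1 apply, and they give opposite inclusions. ∎

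**Remark 4.2.** In [8, Corollary 4.1], the last two conclusions are also called M-regularity and N-regularity of $N$. What is proved, there and here, is equality of the coderivatives at the specified $y^*$. Equality at every $y^*$ can fail, as part (a) below shows. Part (b) shows that the coderivative of $F$ in (2) cannot be replaced by a limiting one, even for the second assertion of Theorem 4.2.

**Example 4.2.** Let $X=\mathbb R$, $Y=\mathbb R^2$, $S=\mathbb R^2_+$ and $K=\{0\}\cup Z$. Put $F(0)=0$ and $F(z)h=-h\,p(z)/z$ for $z\in Z$, where $Z$ and $p$ are given below. Take $(\hat x,\hat y,\hat z)=(0,0,2)$. In both cases $G(0)=p(Z)$ and $|z-2|\le\|p(z)\|$. Since $0$ is isolated in $K$, the set $K$ is regular there and $M$ admits a local upper Lipschitzian selection.

(a) Let $Z=\{2\}\cup\{2+1/k\mid k\ge1\}$ and $p(z)=(z-2)(1,-1)$. Then $F$ is differentiable at $2$ and $N(0)=p(Z)$. For $y^*=(-2,-1)$ we have $-\langle y^*,(1,-1)\rangle>0$, so $\widehat D^*N(0,0)(y^*)=\emptyset$. But $(0,0)$ is a limit of isolated points of $\operatorname{gph}N$, so $D_M^*N(0,0)(y^*)=\mathbb R$.

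(b) Let $Z=[1,3]$, with $p(z)=(2-z)(2,-1)$ for $z\le2$ and $p(z)=(z-2)(1,-1)$ for $z\ge2$. Then $F$ is Lipschitzian and $N(0)=\{t(2,-1)\mid0\le t\le1\}$. For $y^*=(-1,-1)$, the function $\ell\circ F$ vanishes on $[2,3]$, so $F(2)^*y^*=0\in D_M^*F(2)(\ell)$. But $-\langle y^*,(2,-1)\rangle>0$, so $D_N^*N(0,0)(y^*)=\emptyset$.
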